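\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kNN}{kNN}
\DeclareMathOperator{\ncut}{NCut}
\DeclareMathOperator{\cheegercut}{CheegerCut}
\DeclareMathOperator{\cutlim}{CutLim}
\DeclareMathOperator{\vollim}{VolLim}

\begin{document}

\title{How the limits of graph clustering quality measures\\ follow from one kernel estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maier, von Luxburg and Hein determined the limits of the normalized cut and the
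Cheeger cut of a hyperplane partition on $k$-nearest neighbor graphs,
$r$-neighborhood graphs and complete Gaussian graphs. We give a short proof of
their three theorems, including the convergence rates. The cut and the volume,
on all graphs and with both weighting schemes, are obtained from a single
estimate for sums over pairs of sample points. It rests on one linear change of
variables and on Bernstein's inequality for independent variables. The argument
requires only that the typical number of points within the interaction range of
a vertex grows faster than $\log n$.
\end{abstract}

\section{Introduction}

Many clustering algorithms replace a sample by a neighborhood graph and then look
for a partition with a small normalized cut or Cheeger cut. What such a criterion
says about the underlying density $p$ depends on the graph. This was shown by
\citet{MLH13}, extending \citet{MLH09}. For a partition by a hyperplane $S$, the
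rescaled cut converges to a multiple of $\int_S p^2$ on the $r$-neighborhood
graph, but to a multiple of $\int_S p^{1-1/d}$ on the $k$-nearest neighbor
($\kNN$) graph. Their proof treats the cut and the volume, the graph types and the
weighting schemes one after another, in four propositions, seven lemmas and
fourteen corollaries. It computes expectations by integrating over spherical
caps. For the fluctuations it uses three different arguments: McDiarmid's
inequality with a kissing number bound, an inequality for $U$-statistics, and a
comparison with the complete graph.

Parts of this picture have also been obtained by other methods. For the $r$-graph
on a uniform sample, \citet{APP12} treat smooth separating surfaces by
integration over tubes and $U$-statistics. \citet{GSV17} prove convergence of the
cut on much sparser $r$-graphs, with sharp error estimates, using the Hoeffding
decomposition and moment bounds for degenerate $U$-statistics. The convergence of
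{\em optimal} cuts is proved, without rates, by \citet{MP20} for weights that
depend only on the distance and by \citet{GT19} for the symmetric $\kNN$ graph.
Both use $\Gamma$-convergence, and the latter also uses optimal transport. We know
of no proof besides the original one that covers all the graphs together with the
rates.

In this paper we give such a proof in a few pages. We attach to each edge a base
point on it, which for an edge of the cut is the point where it crosses $S$. The
weight of the edge is described by a kernel that depends on the base point and on
the edge vector. In these coordinates one estimate holds for all measurable
kernels with exponential decay. As no continuity is needed, the $\kNN$ graph can
be enclosed between two such kernels, boundary effects included. We therefore
never have to study the expectation or the concentration of the $\kNN$ cut
itself.

The ingredients have precedents. Deterministic lower and upper $\kNN$ radii are
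used by \citet{MLH13} to bound connection probabilities. \citet{THJ10} squeeze a
random bandwidth between deterministic ones to obtain limits of graph Laplacians;
for related comparisons see \citet{GT19} and \citet{CGT22}. Applying Bernstein's
inequality at every vertex is standard in that literature, and
\citet[Lemma~4.2]{MP20} also replace the two sums in the volume by integrals one
at a time. Our change of variables is the classical one of Buffon's needle
problem; compare the computation of perimeters from covariograms in
\citet{Gal11}. Our contribution is the arrangement that lets these devices settle
all cases at once.

Section~\ref{sec:def} fixes the setting. Section~\ref{sec:main} states the result
and derives the three original theorems from it. After a brief outlook,
Section~\ref{sec:proofs} contains the proofs.

\section{Definitions and assumptions}\label{sec:def}

Let $x_1,\dots,x_n$ be points in $\R^d$. We consider the following graphs on them.
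\begin{itemize}
\item In the {\em directed $\kNN$ graph}, $(x_i,x_j)$ is an edge if $x_j$ is one
  of the $k$ nearest neighbors of $x_i$. The {\em symmetric} $\kNN$ graph requires
  this relation in at least one direction, the {\em mutual} one in both.
  Everything we say about the $\kNN$ graph holds for all three.
\item In the {\em $r$-graph}, $(x_i,x_j)$ is an edge if $\norm{x_i-x_j}\le r$.
\item In the {\em complete graph}, every pair is an edge.
\end{itemize}
There are no loops, and an undirected edge is counted in both directions. We set
$w_{ij}=f(\norm{x_i-x_j})$ for edges and $w_{ij}=0$ otherwise. Here $f\equiv1$
({\em unit weights}) or $f(u)=(2\pi\sigma^2)^{-d/2}\exp(-u^2/(2\sigma^2))$
({\em Gaussian weights}). The complete graph always has Gaussian weights.

Fix a hyperplane $S$ with unit normal $n_S$ and halfspaces $H^+,H^-$. Let $\cut_n$
be the sum of $w_{ij}$ over the ordered pairs separated by $S$, and let
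$\vol_n(H)$ be the sum over the ordered pairs with $x_i\in H$. The quality
measures are
\begin{equation}\label{eq:measures}
  \ncut_n=\frac{\cut_n}{\vol_n(H^+)}+\frac{\cut_n}{\vol_n(H^-)},\qquad
  \cheegercut_n=\frac{\cut_n}{\min\{\vol_n(H^+),\vol_n(H^-)\}} .
\end{equation}

The parameters $k,r,\sigma$ depend on $n$. For the $\kNN$ graph we define
$r=(k/n)^{1/d}$. We put $r=\infty$ for the complete graph and $\sigma=\infty$ for
unit weights. Apart from these conventions, $r$ and $\sigma$ tend to zero. The
interaction range and the relative sampling error at that range are
\[
  h=\min\{r,\sigma\}\qquad\text{and}\qquad \delta=5\sqrt{\frac{\log n}{nh^d}} .
\]
We write $B(x,t)$ for the closed ball and $\eta_d$ for the volume of the unit ball,
with $\eta_0=1$. Integrals over $S$ refer to $(d-1)$-dimensional Lebesgue measure,
which is the counting measure if $d=1$.

The following {\bf general assumptions} are taken from \citet{MLH13}.
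{\em
\begin{itemize}
\item The points are drawn independently from a measure $\mu$ with density $p$ and
  compact support $C$, and $\mu(H^+),\mu(H^-)>0$.
\item We have $0<p_{\min}\le p\le p_{\max}$ on $C$ and $p=0$ elsewhere. In the
  interior of $C$ the density is differentiable with $\norm{\nabla p}\le p'_{\max}$.
\item There is a $\gamma\in(0,1]$ such that, for all sufficiently small $t$ and all
  $x\in C$, the set $B(x,t)\cap C$ has volume at least $\gamma\eta_dt^d$.
\item The boundary $\partial C$ is a compact smooth hypersurface, and its normal is
  not parallel to $n_S$ at any point of $S\cap\partial C$. For $d=1$ we take this to
  mean that $\partial C$ is finite and $S$ is an interior point of $C$.
\end{itemize}
}
The original paper formulates the regularity of $\partial C$ for $d\ge2$. However,
it uses $\gamma$ and its boundary strip estimate (Lemma~11 there) in all
dimensions, and on the line that estimate forces $\partial C$ to be finite. For
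completeness, Section~\ref{sec:line} shows that for an arbitrary compact support on
the line the limits remain valid, while the rates can fail.

\section{Main results: Limits and rates for $\ncut$ and $\cheegercut$}\label{sec:main}

For unit weights set $s_n^{\vol}=n^2h^d$ and $c_f=1$. For Gaussian weights set
$s_n^{\vol}=n^2h^d\sigma^{-d}$ and $c_f=(2\pi)^{-d/2}$. In both cases let
$s_n^{\cut}=h\,s_n^{\vol}$. These scaling sequences and the limits in
Table~\ref{tab:limits} are those of \citet{MLH13}. We denote by $\Delta_n$ the
absolute difference between $s_n^{\vol}/s_n^{\cut}$ times either measure
in~\eqref{eq:measures} and the same measure formed from $\cutlim$ and
$\vollim(H^\pm)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l||c|c|c|}
\hline
Graph & $\cutlim$ & $\vollim(H)$ & Error $e_n$\\
\hline\hline
\multicolumn{4}{|l|}{\bf The case $r/\sigma\to0$, which includes unit weights}\\
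\hline
$\kNN$ graph & $\frac{2c_f\eta_{d-1}}{(d+1)\eta_d^{1+1/d}}\int_{S\cap C}p^{1-1/d}$
 & $c_f\int_Hp$ & $\delta+r+(r/\sigma)^2$\\
\hline
$r$-graph & $\frac{2c_f\eta_{d-1}}{d+1}\int_Sp^2$ & $c_f\eta_d\int_Hp^2$
 & $\delta+r+(r/\sigma)^2$\\
\hline
\multicolumn{4}{|l|}{\bf The case $r/\sigma\to\infty$}\\
\hline
$\kNN$ graph & $\frac{2}{\sqrt{2\pi}}\int_Sp^2$ & $\int_Hp^2$
 & $\delta+r+e^{-c(r/\sigma)^2}$\\
\hline
$r$-graph, complete graph & $\frac{2}{\sqrt{2\pi}}\int_Sp^2$ & $\int_Hp^2$
 & $\delta+\sigma+e^{-c(r/\sigma)^2}$\\
\hline
\end{tabular}
\caption{Limits and error terms, with a constant $c>0$. The last summand of $e_n$
vanishes for unit weights and for the complete graph.}
\label{tab:limits}
\end{table}

\begin{theorem}[$\ncut$ and $\cheegercut$ on all graph types]\label{thm:main}
Suppose that $nh^d/\log n\to\infty$. Then in each case of Table~\ref{tab:limits},
almost surely,
\[
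  \frac{\cut_n}{s_n^{\cut}}=\cutlim+O(e_n),\qquad
  \frac{\vol_n(H^\pm)}{s_n^{\vol}}=\vollim(H^\pm)+O(e_n),\qquad
  \Delta_n=O(e_n).
\]
In particular, $\Delta_n\to0$ almost surely.
\end{theorem}

\begin{corollary}[Theorems 1--3 of \citealp{MLH13}]\label{cor:original}
We have $\Delta_n\to0$ almost surely on
\begin{itemize}
\item the $\kNN$ graph with unit weights, or with Gaussian weights and
  $r/\sigma\to0$, if $k/\log n\to\infty$ for $d\ge2$ and
  $k/\sqrt{n\log n}\to\infty$ for $d=1$;
\item the $r$-graph with unit weights, or with Gaussian weights and $r/\sigma\to0$,
  if $nr^{d+1}/\log n\to\infty$;
\item the Gaussian $\kNN$ graph with $r\ge\sigma^\alpha$ for some $\alpha\in(0,1)$,
  the Gaussian $r$-graph with $r/\sigma\to\infty$, and the complete graph, if
  $n\sigma^{d+1}/\log n\to\infty$.
\end{itemize}
With $\lambda=(\log n)/n$, the following rates hold almost surely.
\begin{center}
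\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Graph & Parameter & $\Delta_n$\\
\hline
unweighted $\kNN$, $d=1$ & $k\asymp(n^3\log n)^{1/4}$ & $O(\lambda^{1/5})$\\
unweighted $\kNN$, $d\ge2$ & $k\asymp n^{2/(d+2)}(\log n)^{d/(d+2)}$ & $O(\lambda^{1/(d+2)})$\\
unweighted $r$-graph & $r\asymp\lambda^{1/(d+3)}$ & $O(\lambda^{1/(d+3)})$\\
complete graph & $\sigma\asymp\lambda^{1/(d+3)}$ & $O(\lambda^{\alpha/(d+3)})$ for all $\alpha\in(0,1)$
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Each hypothesis implies $nh^d/\log n\to\infty$; in the first item $nh^d=k$. In the
four rows we have $e_n=h+\delta$. In the first row $h\asymp\lambda^{1/4}$ and
$\delta\asymp\lambda^{3/8}$. In the second $h\asymp\delta\asymp\lambda^{1/(d+2)}$.
In the last two $h\asymp\lambda^{1/(d+3)}$ and $\delta\asymp h^{3/2}$.
\end{proof}

\citet{MLH13} call these rates optimal, by which they mean that the parameters
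balance their upper bounds. No lower bound is asserted. Balancing the bound of
Theorem~\ref{thm:main} instead gives $h\asymp\lambda^{1/(d+2)}$ and
$\Delta_n=O(\lambda^{1/(d+2)})$ in all four rows. The theorem also shows that the
$\kNN$ graph needs no special condition on $k$ in dimension one.

\section{Outlook}

Equation~\eqref{eq:general} below does not require $r/\sigma$ to tend to zero or
infinity, so it also describes the transition between the two halves of
Table~\ref{tab:limits}. We have not tried to make the term $\delta$ sharp. For the
$r$-graph the finer tools of \citet{GSV17} show that the fluctuations are smaller,
and it would be interesting to have an elementary argument that reaches their true
order on the $\kNN$ graph as well.

\section{Proofs}\label{sec:proofs}

Throughout, $n$ is large enough that $h<1$ and $\delta<1/3$. The constants in
$O(\cdot)$ depend only on $d$, $p$ and $S$. We discard the null event that a sample
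point lies on $S$ or that there are ties among the points or their distances.

\subsection{Basic ideas}

{\em First step: Treat the cut and the volume together.}
Let $D$ be one of $H^+$, $H^-$, $S$, and let $q\in\{0,1\}$ be its codimension. If
$D$ is a halfspace, we say that the pair $(x,y)$ is {\em counted} if $x\in D$, and
its {\em base point} is $s(x,y)=x$. If $D=S$, the pair is counted if $S$ strictly
separates $x$ and $y$, and $s(x,y)$ is the point where the segment $[x,y]$ meets
$S$. In both cases $s(x,y)\in D\cap[x,y]$. We have to study
\[
  W=\frac{1}{n^2h^{d+q}}\sum_{(x_i,x_j)\text{ counted}}\frac{w_{ij}}{f(0)},
\]
because $c_fW$ equals $\vol_n(D)/s_n^{\vol}$ for $q=0$ and $\cut_n/s_n^{\cut}$ for
$q=1$.

\medskip\noindent
{\em Second step: Use a single concentration bound.}
Let $\bar Y$ be the average of $N$ independent copies of a variable $Y\in[0,M]$ with
mean $m$. Bernstein's inequality \citep[Chapter~2]{BLM13} states that
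\[
  \Pr\big(|\bar Y-m|>u\big)\le2\exp\Big(-\frac{Nu^2}{2\Var Y+2Mu/3}\Big)
  \qquad\text{for }u>0.
\]
Let $N\ge n/2$ and $u=\delta(m+Mh^d)$. Since $\Var Y\le Mm$, the denominator is at
most $3M(m+Mh^d)$, so the fraction is at least $N\delta^2h^d/3\ge4\log n$. Thus
\begin{equation}\label{eq:B}
  |\bar Y-m|\le\delta\,(m+Mh^d)
\end{equation}
fails with probability at most $2n^{-4}$. For each $n$ we use $O(n^2)$ instances
of~\eqref{eq:B}, some of them conditionally on one or two sample points. By the
Borel--Cantelli lemma, almost surely all of them hold for all large $n$. We work on
this event, and the rest of the proof is deterministic.

\medskip\noindent
{\em Third step: Replace the graph by a kernel.}
Section~\ref{sec:kernel} evaluates sums like $W$ when the weight is a non-random
function of the base point and the edge vector. This covers the $r$-graph and the
complete graph. Section~\ref{sec:knn} encloses the $\kNN$ graph between two graphs
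of this kind, and Section~\ref{sec:theorem} reads off the limits. The boundary
estimate needed on the way is proved in Section~\ref{sec:strip}.

\subsection{The cut and the volume for a general kernel}\label{sec:kernel}

Given $K:\R^d\times\R^d\to[0,\infty)$, let $g(x,y)=K\big(s(x,y),(y-x)/h\big)$ if
$(x,y)$ is counted and $g(x,y)=0$ otherwise. With $z_\perp=\langle z,n_S\rangle$ we
define
\[
  T(K)=\frac{1}{n^2h^{d+q}}\sum_{i\ne j}g(x_i,x_j),\qquad
  J(K)=\int_Dp^2(s)\int_{\R^d}|z_\perp|^qK(s,z)\dd z\dd s .
\]

\begin{proposition}\label{pro:kernel}
Let $K$ be measurable and non-random, possibly depending on $n$, with
$K(s,z)=O(e^{-\norm z})$ uniformly. Then almost surely $T(K)=J(K)+O(h+\delta)$.
\end{proposition}

\begin{proof}
By linearity we may assume $K(s,z)\le e^{-\norm z}$.

{\em Bias term.} In $m=\iint g(x,y)p(x)p(y)\dd x\dd y$ substitute $y=x+hz$. If
$D=S$ and $z$ is fixed with $z_\perp\ne0$, the pair is counted exactly when
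$x=s-\theta hz$ with $s\in S$ and $0<\theta<1$. Then $s$ is the base point and
$\mathrm{d}x=h|z_\perp|\dd s\dd\theta$. If $D$ is a halfspace, then simply $x=s$.
In both cases
\[
  \frac{m}{h^{d+q}}=\int_{\R^d}\int_0^1\int_D|z_\perp|^qK(s,z)\,
  p(s-q\theta hz)\,p\big(s+(1-q\theta)hz\big)\dd s\dd\theta\dd z .
\]
Without the two shifts in $p$ this is $J(K)$. The shifts have length at most
$h\norm z$, the density is bounded, and $\int_D|p(s+v)-p(s)|\dd s=O(\norm v)$ by
Lemma~\ref{lem:strip}. Removing them one at a time therefore costs
$O\big(h\int\norm z^{q+1}e^{-\norm z}\dd z\big)=O(h)$. In particular $m=O(h^{d+q})$.

{\em Variance term.} Put $b(x)=\exp(-\dist(x,D)/h)$ and $\beta=\int b\dd\mu$. Then
$\beta=O(h^q)$. This is trivial for $q=0$, and for $q=1$ it follows by integrating
in the direction $n_S$, as $p$ is bounded with compact support. The segment of a
counted pair meets $D$, so
\[
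  g(x,y)\le\min\{b(x),b(y)\}\qquad\text{and hence}\qquad
  G(x):=\int g(x,y)\dd\mu(y)\le\beta .
\]
Let $\bar b$ and $\bar G$ be the sample averages of $b$ and $G$. By~\eqref{eq:B}
and $q\le d$,
\[
  \bar b\le\beta+\delta(\beta+h^d)=O(h^q),\qquad
  |\bar G-m|\le\delta(m+\beta h^d)=O(\delta h^{d+q}).
\]
For each $i$, applying~\eqref{eq:B} conditionally on $x_i$ with $M=b(x_i)$ gives
\[
  \Big|\frac1{n-1}\sum_{j\ne i}g(x_i,x_j)-G(x_i)\Big|\le\delta\big(G(x_i)+b(x_i)h^d\big).
\]
The average over $i$ of the right hand side is
$\delta(\bar G+\bar bh^d)=O(\delta h^{d+q})$. Hence
$\frac{n}{n-1}T(K)=m/h^{d+q}+O(\delta)$, and the claim follows since
$1/n=O(\delta)$.
\end{proof}

\subsection{The $k$-nearest neighbor radii}\label{sec:knn}

For the $\kNN$ graph let $\rho(s)=(\eta_dp(s))^{-1/d}$ on $C$ and $\rho=0$
elsewhere. Set
\[
  R=\Big(\frac{2}{\gamma\eta_dp_{\min}}\Big)^{1/d},\quad
  I=\{s\in C\mid\dist(s,\partial C)>2Rr\},\quad
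  \xi=\frac{2Rr\,p'_{\max}}{p_{\min}},\quad \eps=3\delta+2\xi .
\]
On $I$ let $\rho^\pm=(1\pm\eps)^{1/d}\rho$, and outside $I$ let $\rho^-=0$ and
$\rho^+=R$. For large $n$ we have $\eps\le1/2$, and so
$0\le\rho^-\le\rho\le\rho^+\le R$.

\begin{lemma}[Enclosing the $\kNN$ graph]\label{lem:knn}
Almost surely, for all large $n$, all $i\ne j$ and all $s\in[x_i,x_j]$,
\[
  \norm{x_i-x_j}\le r\rho^-(s)\ \Longrightarrow\ (x_i,x_j)\text{ is an edge}
  \ \Longrightarrow\ \norm{x_i-x_j}\le r\rho^+(s).
\]
\end{lemma}

\begin{proof}
Let $\ell=\norm{x_i-x_j}$ and $B=B(x_i,\ell)$. Call the pair {\em short} if
$\ell\le r\rho^-(s)$ and {\em long} if $\ell>r\rho^+(s)$. We first show that
\begin{equation}\label{eq:mass}
  \mu(B)\le(1-3\delta)r^d\ \text{ for a short pair},\qquad
  \mu(B)\ge(1+3\delta)r^d\ \text{ for a long pair}.
\end{equation}
If $s\notin I$, the pair is not short, and if it is long then
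$\mu(B)\ge p_{\min}\gamma\eta_d(Rr)^d=2r^d$. If $s\in I$, dilate $B$ about its point
$s$ to balls $B^\pm$ of radii $r\rho^\pm(s)$. Then $B\subseteq B^-$ for a short pair
and $B\supseteq B^+$ for a long pair. Both balls $B^\pm$ lie in $B(s,2Rr)$, on which
$|p/p(s)-1|\le\xi$. So $\mu(B^\pm)$ differs from $(1\pm\eps)r^d$ by at most
$2\xi r^d$, which gives~\eqref{eq:mass}.

Let $Z$ be the number of the other $n-2$ sample points in $B$. Then $x_j$ is one of
the $k$ nearest neighbors of $x_i$ if and only if $Z<k$. We apply~\eqref{eq:B}
conditionally on $x_i,x_j$ and use $h\le r$ to get
\[
  \Big|\frac{Z}{n-2}-\mu(B)\Big|\le\delta\big(\mu(B)+r^d\big).
\]
By~\eqref{eq:mass} and $\delta<1/3$, a short pair has $Z<(n-2)r^d$ and a long pair
has $Z>(n-2)r^d$. For large $n$ the number $(n-2)r^d=k-2k/n$ lies between $k-1$ and
$k$. Thus the neighbor relation holds for a short pair and fails for a long one.
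The same is true with $i$ and $j$ exchanged, which covers all three $\kNN$ graphs.
\end{proof}

\subsection{The main theorem}\label{sec:theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the $r$-graph and the complete graph put $\rho\equiv1$ and $R=1$. For a
measurable function $\tau:\R^d\to[0,R]$ define
\[
  K_\tau(s,z)=\exp\Big(-\frac{h^2\norm z^2}{2\sigma^2}\Big)\,
  \mathbf{1}\{h\norm z\le r\tau(s)\}.
\]
This kernel is at most $\mathbf{1}\{\norm z\le R\}$ if $h=r$ and at most
$e^{-\norm z^2/2}$ if $h=\sigma$. So it is $O(e^{-\norm z})$, and
Proposition~\ref{pro:kernel} applies to it.

For the $r$-graph and the complete graph we have $W=T(K_\rho)$. For the $\kNN$
graph, Lemma~\ref{lem:knn} at the base points and monotonicity give
\[
  T(K_{\rho^-})\le W\le T(K_{\rho^+}),\qquad
  J(K_{\rho^-})\le J(K_\rho)\le J(K_{\rho^+}).
\]
The points $s\in C\setminus I$ contribute $O(r)$ to $J(K_{\rho^+})-J(K_{\rho^-})$, by
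Lemma~\ref{lem:strip}. For $s\in I$ the two kernels differ only on a shell
$a<\norm z\le a'$ with $(a'/a)^d=(1+\eps)/(1-\eps)$. So the inner integrals differ by
at most a constant times
$\int_a^{a'}u^{d+q}e^{-u}\dd u/u=O(\log(a'/a))=O(\eps)$. Altogether,
\begin{equation}\label{eq:general}
  W=J(K_\rho)+
  \begin{cases}
    O(r+\delta)&\text{for the $\kNN$ graph,}\\
    O(h+\delta)&\text{for the other graphs.}
  \end{cases}
\end{equation}

It remains to evaluate the inner integral in $J(K_\rho)$. If $r/\sigma\to0$, then
eventually $h=r$, and the exponential factor is $1+O(r^2/\sigma^2)$ for
$\norm z\le R$. Up to this error the integral is $\eta_d\rho^d$ for $q=0$, and for
$q=1$ it is
\[
  \int_{\norm z\le\rho}|z_\perp|\dd z
  =2\eta_{d-1}\int_0^\rho u(\rho^2-u^2)^{(d-1)/2}\dd u
  =\frac{2\eta_{d-1}}{d+1}\rho^{d+1}.
\]
Inserting $\rho=(\eta_dp)^{-1/d}$ or $\rho=1$ gives the upper half of
Table~\ref{tab:limits}.

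If $r/\sigma\to\infty$, then eventually $h=\sigma$. As $\rho$ is bounded away from
zero on $C$, dropping the indicator changes the integral by a Gaussian tail
$O(e^{-c(r/\sigma)^2})$. Now $c_f\int|z_\perp|^qe^{-\norm z^2/2}\dd z$ is the $q$-th
absolute moment of a standard normal variable, that is $1$ or $2/\sqrt{2\pi}$. This
gives the lower half of the table.

Finally, $\vollim(H^\pm)>0$. Both expressions in~\eqref{eq:measures} are therefore
Lipschitz functions of the rescaled cut and volumes near their limits, and
$\Delta_n=O(e_n)$.
\end{proof}

\subsection{The boundary strips}\label{sec:strip}

\begin{lemma}\label{lem:strip}
For $0<t\le1$, the set $\{s\in D\mid\dist(s,\partial C)\le t\}$ has measure $O(t)$ in
$D$. Moreover, $\int_D|p(s+v)-p(s)|\dd s=O(\norm v)$ for all $v\in\R^d$.
\end{lemma}

\begin{proof}
These sets are bounded, so for the first claim it suffices to consider small $t$.
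For $d=1$ it holds because $\partial C$ is finite and misses $S$. For $d\ge2$ let
$E=\R^d$ if $q=0$ and $E=S$ if $q=1$. Near a point $a\in E\cap\partial C$ the
boundary is the zero set of a smooth function $\phi$ whose gradient at $a$ is a unit
normal, and $|\phi|\le2\dist(\cdot,\partial C)$ close to $a$. By the assumption on
the normals, the restriction of $\phi$ to $E$ has a nonzero gradient at $a$. It is
thus one coordinate of a smooth chart of $E$, and in a small neighborhood of $a$ in
$E$ the set $\{|\phi|\le2t\}$ has measure $O(t)$. By compactness, finitely many such
neighborhoods cover $E\cap\partial C$, and for small $t$ they also cover
$\{s\in E\mid\dist(s,\partial C)\le t\}$.

If $\dist(s,\partial C)>\norm v$, the segment $[s,s+v]$ lies in the interior of $C$
or outside $C$. Hence
\[
  |p(s+v)-p(s)|\le p'_{\max}\norm v\,\mathbf{1}\{s\in C\}
  +p_{\max}\mathbf{1}\{\dist(s,\partial C)\le\norm v\}.
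\]
Integration gives the second claim for $\norm v\le1$. For $\norm v>1$ it holds
because $\int_Dp(s+v)\dd s$ is bounded uniformly in $v$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:original}.

\subsection{A remark on irregular supports on the line}\label{sec:line}

Let $d=1$, and assume about $C$ only that it is compact with $S$ in its interior.

{\em The limits remain valid.} Lemma~\ref{lem:strip} still holds for $D=S$. For a
half-line, $\int_D|p(s+v)-p(s)|\dd s$ is bounded and tends to zero with $v$, by
continuity of translation in $L^1$. By dominated convergence,
Proposition~\ref{pro:kernel} holds with error $o(1)$. This settles the $r$-graph and
the complete graph.

For the $\kNN$ graph fix $\xi\in(0,1/4)$ and put $R=1/p_{\min}$. Redefine $I$ as the
set of $s\in C$ such that the mean of $p/p(s)$ lies in $[1-\xi,1+\xi]$ on every
interval of length at most $2Rr$ that contains $s$. Then $S\in I$ for large $n$, and
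$\mu(C\setminus I)\to0$ by Lebesgue's differentiation theorem. The proof of
Lemma~\ref{lem:knn} applies, except for the second implication at $s\notin I$. This
affects only the volume, where the vertices outside $I$ contribute $o(1)$ to $W$.
Indeed, if $h=\sigma$ we apply Proposition~\ref{pro:kernel} to
$\mathbf{1}\{s\notin I\}e^{-z^2/2}$. If $h=r$, there are $o(n)$ such vertices
by~\eqref{eq:B}, and each is joined to at most $k$ points on either side. The
argument for~\eqref{eq:general} now gives $\limsup|W-J(K_\rho)|=O(\xi)$ almost
surely, and we let $\xi\to0$ along a sequence.

{\em The rates can fail.} Starting at the point $2$, place intervals of lengths
$1/(j\log^2j)$, $j\ge2$, from left to right, each followed by a gap of its own
length. Let $C$ be the closure of their union with $[-1,1]$, let $p$ be uniform, and
take $S=\{0\}$ and the unweighted $r$-graph with $r\asymp\lambda^{1/4}$. If $x$ lies
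in an interval of length at most $r/4$, then at least a quarter of $[x,x+r]$ lies
outside $C$. These intervals have total length of order $1/\log n$, so the expected
rescaled volume of the right half-line falls short of its limit by at least that
order. Its fluctuation is still $O(\delta)$, and the cut and the other volume have
errors $O(r+\delta)$. Hence the error of $\ncut$ is at least of order $1/\log n$. Some
boundary regularity is therefore necessary for the rates in dimension one as well.

\end{document}
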